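# Private Optimization without Replication: Sharp Query Complexity for Smooth Strongly Convex Costs in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A user wishes to minimize a weighted sum of cost functions. She alone knows the weights. A data provider knows the functions, answers her gradient queries, and tries to locate her minimizer. We determine how many queries the user needs to reach accuracy $\epsilon$ while holding the provider's chance of a $\delta$-accurate guess to $1/L$.

The costs are strongly convex with condition number $\kappa$, their gradients have $s\ge2$ bounded derivatives, and the minimizer is a bi-Lipschitz function of $m$ uniformly distributed weights. Complexity is measured in the worst case over the dimension. Put $\rho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, $\epsilon=\delta^a$ and $L=\lceil\delta^{-b}\rceil$, where $a>1$ and $0<b<m$. As $\delta\to0$ there are three regimes.

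1. If $a<s$ and $b<m(1-a/s)$, privacy costs only a constant factor. For all but finitely many such $b$, the complexity is asymptotic to $\Phi\log(1/\delta)/\rho$, where $\Phi$ is the minimum of an explicit lattice sum.
2. If $a\le s$ and $b>m(1-a/s)$, it has order $L(\delta^s/\epsilon)^{m/s}$.
3. If $a>s$, it is asymptotic to $L\log(\delta^s/\epsilon)/\rho$.

A second theorem lets $m$ and $\kappa$ grow as small powers of $1/\delta$. For non-integer $a<s$, and $b$ between $1$ and a small multiple of $m$, privacy multiplies the complexity by $\Theta\big((\log L/\log(1/\delta))^{\lfloor a\rfloor}\big)$. All results also hold for the prior-free privacy criterion based on covering the provider's information set.

## 1 Introduction

An agent who optimizes with someone else's data reveals her decision through her queries, because the iterates of a good algorithm converge to the optimum. The obvious defense is replication: she solves $L$ problems, only one of which is hers, and pays $L$ times the cost.

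The thesis [1] introduced the Private Optimization model to ask whether this price is necessary. It answered the question on the line, for a covering notion of privacy. It left the higher-dimensional problem open, remarking that smoothness assumptions might be needed. Later work on related one-dimensional models showed that replication is essentially optimal once privacy refers to the adversary's actual probability of success [3, 4, 5].

Must a user replicate her work in a high-dimensional, non-separable problem, against a provider who knows everything except the weights? If not, what does privacy cost? We show that smoothness decides both questions, and we compute the cost.

### 1.1 Preview of the Model

The user minimizes $f_0+\sum_{i=1}^m\alpha_if_i$ over $\mathbb R^d$. Each query returns the values and gradients of all the $f_i$ at one point. The provider knows the $f_i$ and the user's strategy, and sees the entire exchange. The number of queries must not depend on $d$, so the user cannot protect herself by learning the functions.

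### 1.2 Preview of Main Results

Without privacy, the cost is about $\log(1/\epsilon)/\rho$. Suppose that the costs are strongly convex, that their gradients have $s\ge 2$ bounded derivatives, and that the minimizer is bi-Lipschitz in the weights. Let $\epsilon$, $\delta$ and $1/L$ be polynomially related and tend to zero. There is a threshold at $\epsilon=\delta^s$.

1. When $\epsilon$ is polynomially smaller than $\delta^s$, replication is optimal, down to the leading constant. Each of the $L$ problems costs $\log(\delta^s/\epsilon)/\rho$ queries.
2. When $\epsilon$ is polynomially larger than $\delta^s$ and there are enough weights, a *bounded* number of problems suffices, although $L$ grows polynomially. The user solves a few neighboring problems and interpolates her own solution in private. With the right neighbors and warm starts, this is again optimal down to the leading constant, apart from finitely many exponents of $L$.

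Most of the work is in the lower bounds, which apply to all adaptive randomized strategies. They rest on two facts. First, on a suitable random instance, one query shrinks a certain family of determinants by at most a factor close to $e^{-\rho}$, however many problems it is meant to serve. Second, among sets that hide $L$ separated points, boxes asymptotically minimize the relevant Vandermonde determinants.

### 1.3 Related Work

On the line, [1] proves bounds of the form $2L+\log_2(\delta/\epsilon)+O(1)$ at $\delta=1/L$, for both optimization and search; see also [2]. Under a Bayesian criterion, the leading term for search is $L\log_2(\delta/\epsilon)$ [3, 4]. The paper [4] stresses the regime in which $\delta$ shrinks with $\epsilon$, and shows that $L$ is replaced by $L^{1/d}$ for coordinate queries in dimension $d$.

The closest later work is [5], where the eavesdropper does not know the objective. It obtains an overhead that is additive in $L$ under a minimax criterion and multiplicative under a Bayesian one. It extends the minimax bounds to separable functions and leaves non-separable functions open. It also notes that privacy is trivial for univariate polynomials of fixed degree, which can simply be learned.

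In these tradeoffs the overhead is a power of $L$ in any fixed dimension. To our knowledge, neither the smoothness threshold nor matching bounds for non-separable costs in the model of [1] were known.

Several of our tools come from elsewhere.

- Hiding an input by polynomial interpolation goes back to instance hiding with several oracles [6].
- Interpolation on lower sets is standard for parametric equations [7], and warm starts along a Pareto set are analyzed in [8].
- Wishart matrices were used for gradient lower bounds in [9].
- Lemma 4 is a version of Vitushkin's entropy bound [10].
- Comparing Vandermonde determinants with the size of a set recalls the method of Bombieri and Pila [11], who use upper bounds on these determinants.

### 1.4 Organization

Sections 2 and 3 define the model and private strategies. Section 4 states the results, and Section 5 collects five lemmas, which are proved in Appendix A. Sections 6 and 7 prove the lower and upper bounds of Theorem 1. Section 8 proves Theorem 2.

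## 2 The Private Optimization Model in High Dimension

The user holds $\alpha\in\mathcal A=[0,1)^m$ and seeks the minimizer $x^*(\alpha,f)$ of
$$g_\alpha(x)=f_0(x)+\sum_{i=1}^m\alpha_if_i(x),\qquad x\in\mathbb R^d.$$
One weight is fixed to $1$ because a common rescaling does not move the minimizer.

### 2.1 User Strategy

A strategy of length $N$ chooses each of $N$ queries as a measurable function of $\alpha$, the earlier responses, and a private seed $Y$ independent of $\alpha$. The response to a query $q$ is $(f_i(q),\nabla f_i(q))_{i=0}^m$. At the end, the user computes an estimate $\hat x$ from $\alpha$, $Y$ and the responses.

### 2.2 Cost Functions

Fix integers $m\ge1$ and $s\ge2$, and reals $\kappa>1$ and $M\ge2(m+1)^2$. The class $\mathcal F$ consists of the tuples $f=(f_0,\dots,f_m)$ of $C^{s+1}$ functions on $\mathbb R^d$ that satisfy:

- **(F1)** $I\preceq\nabla^2f_i\preceq\kappa I$ everywhere, and $\|\nabla f_i(0)\|\le\kappa$.
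- **(F2)** $\|D^jf_i\|\le M$ everywhere, for $3\le j\le s+1$.
- **(F3)** $\|x^*(\alpha,f)-x^*(\alpha',f)\|\ge\|\alpha-\alpha'\|/M$ for all $\alpha,\alpha'\in\mathcal A$.

Vectors carry the Euclidean norm, and derivatives carry the multilinear operator norm. Some condition like (F3) is needed, since otherwise $f$ alone might determine the minimizer.

### 2.3 Available Information

The user knows $d$ and the parameters of $\mathcal F$. The provider knows $f$ and the strategy, and observes the query sequence $Q$. She therefore also knows the responses. She does not see $\alpha$, $Y$ or $\hat x$.

## 3 Private User Strategies

The provider's *information set* is
$$\mathcal I(f,Q)=\{x^*(\alpha,f):\text{ for some seed, the strategy submits }Q\text{ on }(\alpha,f)\}.$$

**Definition 1.** A strategy is *accurate* if $\|\hat x-x^*(\alpha,f)\|\le\epsilon/2$ for every $\alpha\in\mathcal A$, $f\in\mathcal F$ and seed. For an integer $L\ge2$, we consider two privacy constraints.

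1. *Covering privacy*, following [1]: for every $f\in\mathcal F$ and every $Q$ that can occur, $\mathcal I(f,Q)$ cannot be covered by $L-1$ balls of diameter $\delta$.
2. *Bayesian privacy*, following [2, 3]: if $\alpha$ is uniform on $\mathcal A$, then for every $f\in\mathcal F$, every estimator based on $(f,Q)$ is within $\delta/2$ of $x^*(\alpha,f)$ with probability at most $1/L$.

Let $N^*=N^*(\epsilon,\delta,L)$ be the least $N$ such that an accurate and private strategy of length $N$ exists in every dimension $d$. Either constraint may be used in this definition. Our lower bounds hold under each one alone, and our strategies satisfy both.

## 4 Main Results

Logarithms are natural, $\mathbb N$ includes $0$, and $\rho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For $1<a<s$ and $0<b<m(1-a/s)$, define
$$\Phi=\min\Big\{\sum_{\nu\in\mathbb N^r}(a-\langle\nu,w\rangle)_+\ :\ 1\le r\le m,\ \ w\in[a/s,1]^r,\ \ \sum_{j=1}^r(1-w_j)\ge b\Big\}.\tag{1}$$
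Only terms with $|\nu|=\sum_j\nu_j<s$ can be nonzero.

**Theorem 1.** Fix $m,s,\kappa,M$ as in Section 2.2, and fix $a>1$ and $0<b<m$. Let $\epsilon=\delta^a$, $L=\lceil\delta^{-b}\rceil$ and $\delta\to0$.

1. If $a<s$ and $b<m(1-a/s)$, then $N^*=\Theta(\log(1/\epsilon))$. If in addition $b$ is not an integer multiple of $1-a/s$, then
$$N^*=(1+o(1))\,\frac{\Phi}{\rho}\log\frac1\delta.$$
2. If $a\le s$ and $b>m(1-a/s)$, then $N^*=\Theta\big(L(\delta^s/\epsilon)^{m/s}\big)$.
3. If $a>s$, then
$$N^*=(1+o(1))\,\frac L\rho\log\frac{\delta^s}{\epsilon}.$$

When $s=2$, the sum in (1) equals $a+r(a-1)+\sum_j(1-w_j)$, and feasibility requires $r(1-a/2)\ge b$. This gives a closed form.

**Corollary 1.** In Theorem 1, let $s=2$ and $a<2$, and let $b<m(1-a/2)$ not be an integer multiple of $1-a/2$. Then
$$N^*=\frac{1+o(1)}\rho\left(\log\frac1\epsilon+\log L+\left\lceil\frac{\log L}{\log(\sqrt\epsilon/\delta)}\right\rceil\log\frac\delta\epsilon\right).$$

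For example, take $m\ge4$, $\epsilon=\delta^{3/2}$ and $L=\lceil\delta^{-0.9}\rceil$. Privacy then multiplies the cost by less than three, while $L\to\infty$.

The next theorem is uniform in the parameters. It allows $L$ to be exponential in a power of $1/\delta$.

**Theorem 2.** Fix a non-integer $a>1$ and an integer $s>a$. There is $c>0$, depending only on $a$ and $s$, with the following property. Let $\delta\le c$, $\epsilon=\delta^a$ and $b=\log L/\log(1/\delta)$. Suppose that
$$2\le\kappa\le\delta^{-c},\qquad 2(m+1)^2\le M\le\delta^{-c},\qquad 1\le b\le cm.$$
Then
$$c\,b^{\lfloor a\rfloor}\sqrt\kappa\,\log\frac1\epsilon\ \le\ N^*\ \le\ \frac1c\,b^{\lfloor a\rfloor}\sqrt\kappa\,\log\frac1\epsilon.$$

### 4.1 Interpretation

Suppose that the user hides $r$ of her weights in a box with sides $\delta^{w_1},\dots,\delta^{w_r}$. The box holds about $\delta^{-\sum_j(1-w_j)}$ distinguishable minimizers, which explains the last constraint in (1). The condition $w_j\ge a/s$ makes a Taylor expansion of $x^*$ accurate on the box.

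The term of multi-index $\nu$ in this expansion has size $\delta^{\langle\nu,w\rangle}$ and must be known to within $\delta^a$. Each query improves one term by a factor $e^\rho$. Adding the costs of the terms gives (1).

The provider may learn the box and the remaining weights. As in [1], the protection is at the prescribed resolution $\delta$.

## 5 Preliminaries

### 5.1 Notation and Terminology

We write $\operatorname{vol}(z_1,\dots,z_J)$ for the $J$-dimensional volume of the parallelepiped spanned by the $z_i$. Linear contractions do not increase it.

Lebesgue measure is $|\cdot|$, and $\pi_I$ is the projection onto the coordinates in $I$, with $|\pi_\emptyset Z|=1$. Points are *$h$-separated* if their pairwise distances are at least $h$. A set $\Lambda\subset\mathbb N^r$ is a *lower set* if it is closed under decreasing coordinates. Ellipsoids are compact, centered at the origin, and have nonempty interior.

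Outside Section 8, the constants $c,C$ and those in $O(\cdot)$ may change from line to line. They never depend on $\delta$, $d$ or $f$.

### 5.2 Analytic Properties

**Lemma 1.** For $f\in\mathcal F$, the map $\alpha\mapsto x^*(\alpha,f)$ is $C^s$ on $[0,1]^m$ and has norm at most $\kappa$. Its derivatives of order at most $s$ are bounded by $(\kappa M)^{C_s}$, where $C_s$ depends only on $s$.

**Lemma 2.** For every $\eta>0$ there is $C$ with the following property. Given a point within $R\le\kappa$ of $x^*(\alpha,f)$, a deterministic method finds a point within $\epsilon_0$ of it using at most
$$\frac{1+\eta}{\rho}\log_+\frac R{\epsilon_0}+C$$
queries.

**Lemma 3.** Let $\Lambda\subset\{\nu\in\mathbb N^r:|\nu|<s\}$ be a lower set, and let $\mathcal P_\Lambda$ be the space of $\mathbb R^d$-valued polynomials with exponents in $\Lambda$. Data at the nodes $\nu/s$, $\nu\in\Lambda$, have a unique interpolant in $\mathcal P_\Lambda$.

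If $F$ is within $E$ of an element of $\mathcal P_\Lambda$ on $[0,1]^r$, and the data are within $\epsilon_0$ of the values of $F$, then the interpolant is within $(1+(2s)^s|\Lambda|)(E+\epsilon_0)$ of $F$ on $[0,1]^r$.

### 5.3 Geometric Properties

The first lemma passes from separated points to volume, and the second passes from volume to determinants.

**Lemma 4.** Let $Z\subset\mathbb R^p$ be the intersection of a closed ball with $\{P\le0\}$, where $P$ is a polynomial of degree at most $2K$. If $Z$ contains $L'$ points at pairwise distances greater than $\gamma\sqrt p$, then for some $I\subset\{1,\dots,p\}$,
$$|\pi_IZ|\ge L'\gamma^{|I|}(8K+16)^{-p}.$$

**Lemma 5.** There is a universal $c_0\in(0,1]$ with the following property. Let $\Omega\subset\mathbb R^r$ be a compact set of positive measure inside an axis-parallel cube of side $h$. Then there are $\sigma_1,\dots,\sigma_r\in(0,h]$ with product $|\Omega|$ such that every finite lower set $\Lambda$ admits points $z_\nu\in\Omega$, $\nu\in\Lambda$, with
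$$\big|\det(z_\nu^{\,\mu})_{\nu,\mu\in\Lambda}\big|\ \ge\ \prod_{\nu\in\Lambda}\prod_{j=1}^r(c_0\sigma_j)^{\nu_j}.$$

## 6 Proof of Theorem 1: Lower Bounds

We construct costs whose minimizers have the form $(t,W^{-1}v(t))$. Here $v$ is a known feature map and $W$ is an unknown random matrix. To leave many values of $t$ plausible, the user must solve many linear systems. We show that the cost is governed by the volume spanned by their right-hand sides.

### 6.1 A Volume Inequality

Let $h\in(0,1]$. A smooth map $v=(v^1,v^2):\mathbb R^m\to\mathbb R^{D_1}\times\mathbb R^{D_2}=\mathbb R^D$ is *admissible* if
$$\|D^jv^1\|\le c_1,\qquad\|D^jv^2\|\le c_1h^{s-j}\qquad(0\le j\le s+1).\tag{2}$$

**Proposition 1.** For every $\rho_1>\rho$ there is $c_1\in(0,1/2]$, depending only on $s,\kappa,\rho_1$, with the following property. Suppose that $5\epsilon\le\delta\le1$ and that $N=N^*$ is finite. For every admissible $v$, there is an ellipsoid $\mathcal E\subset\mathbb R^D$ such that:

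- **(a)** for every $J$ and all $z_1,\dots,z_J\in\mathcal E$,
$$\operatorname{vol}(z_1,\dots,z_J)\le e^{\rho_1N}\epsilon_1^J,\qquad\text{where }\epsilon_1=e^{\rho_1}\kappa^2\epsilon;$$
- **(b)** the set $Z=\{t:\|t\|\le2,\ v(t)\in\mathcal E\}$ contains $L$ points that are $\delta/8$-separated.

If $\kappa\ge2$ and $\rho_1=3\rho$, then $c_1$ depends only on $s$.

**Proof.** We work in dimension $d=m+n$ and let $n\to\infty$ with everything else fixed. We identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^n$. For $y\in\mathbb R^n$, the two blocks of these coordinates are $y^1$ and $y^2$.

*Step 1: the random matrix.* Put $\rho_0=(\rho+\rho_1)/2$ and $n'=\lceil ne^{2\rho_0}\rceil$. Let $X$ be an $n\times n'$ standard Gaussian matrix. The extreme eigenvalues of $XX^\top/n'$ converge to $(1\pm e^{-\rho_0})^2$ [12]. Their ratio is
$$\coth^2(\rho_0/2)<\coth^2(\rho/2)=\kappa.$$
Hence, for some $\zeta\in(0,1/2]$, a fixed multiple $W$ of $XX^\top/n'$ has spectrum in $[1+\zeta,\kappa-\zeta]$ with probability tending to one. If $\kappa\ge2$ and $\rho_1=3\rho$, the ratio is $(\kappa+1)^2/(4\kappa)\le9\kappa/16$, and $\zeta=1/10$ works.

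Call $W$ *good* if its spectrum lies in this interval and the block of $W^{-1}$ from $y^1$ to $y^2$ has norm at most $h$. On the spectral event, each column of $W^{-1}$ has norm at most one. By permutation symmetry, each off-diagonal entry has second moment at most $1/(n-1)$ on that event. Thus $W$ is good with probability tending to one.

*Step 2: the costs.* Fix a smooth $\psi$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Let $\chi(y)=\psi(\|y\|^2)y$; its derivatives have bounds independent of the dimension. Put $\lambda=(1+\kappa)/2$, let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $e_0=0$. Define
$$\Psi(t,y)=\langle\chi(y^1),v^1(t)\rangle+h\langle\chi(y^2/h),v^2(t)\rangle,$$
$$f_i(t,y)=\frac\lambda2\|t-e_i\|^2+\frac12\langle y,Wy\rangle-\Psi(t,y).$$
By (2), $\|D^j\Psi\|\le C_sc_1(1+h^{s+1-j})$ for $j\le s+1$. Choose $c_1$ so that this is at most $\zeta$. Then (F1) and (F2) hold for good $W$.

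To check (F3), put $S=1+\sum_i\alpha_i$ and $p=\alpha/S$. The optimality condition is $\nabla f_0(x^*)=(\lambda p,0)$. Since $\nabla f_0$ is $\kappa$-Lipschitz, two minimizers are at least $\|p-p'\|/2$ apart. Moreover,
$$\alpha-\alpha'=S(p-p')+S\Big(\sum_i(p_i-p_i')\Big)\alpha',$$
so $\|\alpha-\alpha'\|\le(m+1)^2\|p-p'\|$. This gives (F3).

For good $W$ and any $t$, the vector $y=W^{-1}v(t)$ satisfies $\|y^1\|\le1$ and $\|y^2\|\le h$. The cutoffs are inactive there, so $y$ is the unique minimizer of $f_i(t,\cdot)$. Every $x^*(\alpha,f)$ therefore lies on the graph
$$\mathcal G_W=\{(t,W^{-1}v(t))\}.$$
The optimality condition gives $\|t\|\le3/2$ at such a point. Both $v$ and $W^{-1}v$ are $1$-Lipschitz. Finally, the response to a query $(t,y)$ is determined by $Wy$.

*Step 3: what the queries reveal.* Fix $\alpha$ and the seed. We perform Gaussian elimination on $W$ along the queries, as in [9]. Start with $E_0=\mathbb R^n$, $S_0=W$ and $R_0=I$.

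At step $j$, let $u_j$ be the normalized projection onto $E_{j-1}$ of the $y$-part of the query. If that projection vanishes, choose a unit vector of $E_{j-1}$ by a fixed rule. Let $E_j=E_{j-1}\cap u_j^\perp$, with orthogonal projection $P_j$. Write
$$S_{j-1}=\tau_j(u_j+\omega_j)(u_j+\omega_j)^\top+S_j,$$
where $\omega_j\in E_j$ and the Schur complement $S_j$ is supported on $E_j$. Set
$$T_jz=P_jz-\langle u_j,z\rangle\omega_j,\qquad R_j=T_jR_{j-1}.$$
The *history* is $\mathcal H_j=(u_i,\tau_i,\omega_i)_{i\le j}$. It determines $Wy$ for $y\perp E_j$, and hence the first $j$ responses. Conversely, the provider can compute it from $W$ and the queries.

We use the Bartlett decomposition [13, Theorem 3.2.10]. Suppose that $S_{j-1}$ is a fixed multiple of a standard Wishart matrix on $E_{j-1}$ with $k$ degrees of freedom. Then $\omega_j$ is distributed as a standard Gaussian vector on $E_j$ divided by an independent $\sqrt{\chi^2_k}$. Also, $S_j$ is independent of $(\tau_j,\omega_j)$ and is the same multiple of a Wishart matrix with $k-1$ degrees of freedom. By rotation invariance and induction, this applies at each step conditionally on $\mathcal H_{j-1}$, with $k=n'-j+1$.

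The map $R_j$ is the identity on $E_j$ and annihilates $u_i+\omega_i$ for $i\le j$. Thus $R_jW=S_j$. Since $0\preceq S_j\preceq W$, we obtain
$$R_jWy=0\ \text{ for }y\perp E_j,\qquad\|R_j\|\le\kappa\ \text{ for good }W.\tag{3}$$

*Step 4: the effect of one query on volumes.* Let $U=R_{j-1}\mathbb R^D\subset E_{j-1}$. Split $\omega_j=\omega'+\omega''$, with $\omega'\in P_jU$ and $\omega''\perp P_jU$. For $z\in U$,
$$\|T_jz\|^2=\|P_jz-\langle u_j,z\rangle\omega'\|^2+\|\omega''\|^2\langle u_j,z\rangle^2=\|(I-\xi u_j^\top)z\|^2,$$
where $\xi=\omega'+(1-\|\omega''\|)u_j$.

The map $I-\xi u_j^\top$ is the identity on a hyperplane, so at most one of its singular values is below one. That value is at least $1-\|\xi\|$. Hence $T_j$ multiplies every volume in $U$, of any dimension, by at least $1-\|\xi\|$.

Since $\dim U\le D$, we have $\|\omega'\|\to0$ and $\|\omega''\|\to e^{-\rho_0}$ in probability, uniformly over the past and over $j\le N+1$. Therefore
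$$1-\|\xi\|\ge e^{-\rho_1}\tag{4}$$
except with conditional probability at most some $\beta_n\to0$.

Call $\mathcal H_N$ *regular* if (4) holds at all $N$ steps, and define
$$\mathcal E=\{z\in\mathbb R^D:\|R_Nz\|\le\epsilon_1\}.$$
For a regular history, $R_N$ multiplies volumes in $\mathbb R^D$ by at least $e^{-\rho_1N}$. So $\mathcal E$ is an ellipsoid, and Hadamard's inequality gives (a).

*Step 5: accurate estimates lie over $Z$.* Condition on $\mathcal H_N$, and fix a point $(\hat t,\hat y)$ with $v(\hat t)\notin\mathcal E$. We claim that
$$\mathbb P\big(W\text{ is good and }(\hat t,\hat y)\text{ is within }\epsilon/2\text{ of }\mathcal G_W\ \big|\ \mathcal H_N\big)\le\beta_n.\tag{5}$$
For the analysis only, perform one more elimination step using $\hat y$. On the event in (5), $\|W\hat y-v(\hat t)\|\le\kappa\epsilon$. By (3), $\|R_{N+1}v(\hat t)\|\le\kappa^2\epsilon$. If (4) held at the extra step, we would have $\|R_Nv(\hat t)\|\le\epsilon_1$, contrary to $v(\hat t)\notin\mathcal E$. This proves (5).

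*Step 6: privacy.* Suppose that (b) fails for every regular history. Then $Z$ is covered by $L-1$ balls of radius $\delta/7$ with rational centers $t_1,\dots,t_{L-1}$, chosen by a fixed rule. If $W$ is good and an accurate estimate has $\hat t\in Z$, then one of the points
$$(t_l,W^{-1}v(t_l)),\qquad 1\le l\le L-1,\tag{6}$$
is within $\sqrt2(\delta/7+\epsilon/2)\le\delta/2$ of the minimizer.

Under the Bayesian criterion, let the provider guess a uniformly chosen point of (6). By accuracy and (5), with probability $1-o(1)$ the matrix is good, the history is regular, and $\hat t\in Z$. For some good $W$, her success probability is therefore at least $(1-o(1))/(L-1)$. This exceeds $1/L$ for large $n$.

Under the covering criterion, choose a regular history for which $\mathbb P(W\text{ good}\mid\mathcal H_N)>\beta_n$. Choose also a good $W_0$ consistent with it, and let $Q$ be the query sequence. Any weights and seed that generate $Q$ on $W_0$ generate the same transcript and estimate on every $W$ consistent with the history. That estimate is accurate whenever $W$ is good, so (5) forces $\hat t\in Z$. The balls of diameter $\delta$ around (6) then cover the information set.

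Each case contradicts privacy, so (b) holds for some regular history. ∎

### 6.2 Lower Bounds in Cases 2 and 3

Let $\varphi$ be a smooth function on $\mathbb R^m$ that equals $1$ on the ball of radius $1/4$ and is supported in the open ball of radius $1/2$. Let $z$ range over the points of $(2\sqrt m)^{-1}\mathbb Z^m$ with norm at most $2/h+1$. For a small constant $c$, the pair
$$v^1(t)=c\,\psi(\|t\|^2)\,(1,t)^{\otimes s},\qquad v^2(t)=c\,h^s\big(\varphi(t/h-z)\big)_z\tag{7}$$
is admissible for every $h\in(0,1]$.

For $\|t\|\le2$ we have $\|v^2(t)\|\ge ch^s$, and $h$-separated points have orthogonal values of $v^2$. If $Z$ contains $J$ points that are $h$-separated, Proposition 1(a) therefore gives
$$\rho_1N^*\ge J\log(ch^s/\epsilon).\tag{8}$$

In Case 3, take $h=\delta/8$ and $J=L$. Letting $\delta\to0$ and then $\rho_1\downarrow\rho$ proves the lower bound.

In Case 2, take $h=C\epsilon^{1/s}\ge\delta$, with $C$ large enough that the logarithm in (8) is at least one. A ball of radius $h$ contains $O((h/\delta)^m)$ of the points in Proposition 1(b). A maximal $h$-separated subset of them thus has size $J\ge cL(\delta/h)^m$, which proves the lower bound. ∎

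### 6.3 Lower Bound in Case 1

Fix a small $\eta>0$ and use (7) with $h=\delta^{a/s-\eta}$. Section 7 shows, independently of this section, that $N^*=O(\log(1/\delta))$. By (8), every $h$-separated subset of $Z$ then has bounded size. Some closed ball $B$ of radius $h$ therefore contains $cL$ of the points in Proposition 1(b).

Let $\mathcal E^1$ be the projection of $\mathcal E$ onto the first block. With the constant $c$ of (7), put
$$Z'=\{t\in B:\ c\,(1,t)^{\otimes s}\in\mathcal E^1\}\supset Z\cap B.$$
Apply Lemma 4 with $K=s$ and $\gamma=\delta/(16\sqrt m)$. It gives a projection $\Omega=\pi_IZ'$ with $|\Omega|\ge cL\delta^{|I|}$. The set $I$ is nonempty because $L\to\infty$.

Apply Lemma 5 to $\Omega$, which lies in a cube of side $2h$, and write $\sigma_j=\delta^{w_j}$. For small $\delta$,
$$w_j\ge a/s-2\eta>0,\qquad\sum_j(1-w_j)\ge b-\eta.\tag{9}$$
Discard the coordinates with $w_j>1$, which preserves (9). On the remaining coordinates, consider the lower set
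$$\Lambda=\{\nu:\ |\nu|\le s,\ \langle\nu,w\rangle<a\}.$$

The monomials indexed by $\Lambda$ are coordinates of $(1,t)^{\otimes s}$. Up to the factor $c$, the rows of the determinant in Lemma 5 are thus coordinate projections of vectors in $\mathcal E$. Comparing with Proposition 1(a), we obtain
$$\prod_{\nu\in\Lambda}c\,\delta^{\langle\nu,w\rangle}\le e^{\rho_1N^*}\epsilon_1^{|\Lambda|}.$$
Since $|\Lambda|$ is bounded, this reads
$$\rho_1N^*\ge\log\frac1\delta\sum_{|\nu|\le s}(a-\langle\nu,w\rangle)_+-O(1).$$
By compactness, the minimum of this sum subject to (9) and $w_j\le1$ tends to $\Phi$ as $\eta\downarrow0$. Letting $\delta\to0$, and then $\eta\downarrow0$ and $\rho_1\downarrow\rho$, completes the proof. ∎

## 7 Proof of Theorem 1: Upper Bounds

**Overview of the Strategies.** Each strategy is deterministic. It partitions $\mathcal A$ into *cells*, and its queries depend on $\alpha$ only through the cell. The user learns the minimizer throughout her cell and then reads off her own.

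Suppose that every set of diameter $M\delta$ has probability at most $1/L$ under the uniform distribution on any cell. By (F3), a ball of diameter $\delta$ then captures the minimizer for at most a $1/L$ fraction of the cell. This gives both privacy constraints, so it is the only privacy condition we need to check.

### 7.1 The Interpolated Box Strategy

Consider Case 1, with $b$ not an integer multiple of $1-a/s$. An optimal $r$ in (1) satisfies $r(1-a/s)>b$. By perturbing an optimal $w$, we can arrange that
$$w_j>a/s\ \text{ for all }j,\qquad\sum_j(1-w_j)>b,$$
while the sum in (1) is at most $\Phi+\eta$.

*Part 1: Form the cell.* Let $\sigma_j=1/\lfloor\delta^{-w_j}\rfloor$. For $j\le r$, round $\alpha_j$ down to a multiple of $\sigma_j$, and leave the other coordinates unchanged. Call the result $\alpha^\circ$. The cell consists of the weights with the same $\alpha^\circ$. Define
$$F(u)=x^*\big(\alpha^\circ+(\sigma_1u_1,\dots,\sigma_ru_r,0,\dots,0),\,f\big),\qquad u\in[0,1]^r.$$

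*Part 2: Order the nodes.* List $\Lambda=\{\nu:\langle\nu,w\rangle\le a\}$ as $\nu^1=0,\nu^2,\dots$, in nondecreasing order of $\langle\nu,w\rangle$. Every initial segment $\Lambda_i$ is a lower set, and all its elements satisfy $|\nu|<s$.

*Part 3: Solve the node problems.* Let $\epsilon_0=\epsilon/\log(1/\delta)$. For $i=1,\dots,|\Lambda|$, use Lemma 2 to compute $F(\nu^i/s)$ to within $\epsilon_0$. Start the first problem at the origin. Start problem $i\ge2$ at the value predicted by the interpolant in $\mathcal P_{\Lambda_{i-1}}$ of the earlier results.

*Part 4: Produce the estimate.* Evaluate the interpolant in $\mathcal P_\Lambda$ at the point $u$ corresponding to $\alpha$. This requires no query.

### 7.2 Completing the Proof in Case 1

By Lemma 1,
$$F(u)=\sum_{|\nu|<s}c_\nu u^\nu+O\big(\delta^{s\min_jw_j}\big),\qquad\|c_\nu\|=O\big(\delta^{\langle\nu,w\rangle}\big).\tag{10}$$

**Accuracy constraint.** The remainder in (10) and the terms outside $\Lambda$ are $o(\epsilon)$. By Lemma 3, the final error is $o(\epsilon)$.

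**Privacy constraint.** A set of diameter $M\delta$ occupies a fraction of the cell that is at most
$$\prod_j\frac{M\delta}{\sigma_j}=O\big(\delta^{\sum_j(1-w_j)}\big)=o(1/L).$$

**Number of queries.** By (10) and Lemma 3, problem $i$ starts within $O(\delta^{\langle\nu^i,w\rangle})$ of its solution. By Lemma 2, it costs at most
$$\frac{1+\eta}\rho\big(a-\langle\nu^i,w\rangle+o(1)\big)\log\frac1\delta.$$
Summing over $i$ and letting $\eta\downarrow0$ gives the stated leading constant. For an exceptional $b$, the strategy for a slightly larger $b$ gives $N^*=O(\log(1/\epsilon))$. ∎

### 7.3 The Grid Strategy in Cases 2 and 3

Consider a cubic grid of $\ell^m$ weight vectors with small spacing $\gamma$. Solve the corresponding problems to accuracy $\epsilon_0$, one line at a time.

Start the first $s$ problems on each line at the origin. By Lemma 1, the $s$-th finite difference of $x^*$ along a line is $O(\gamma^s)$. The previous $s$ results therefore predict each later one to within $O(\gamma^s+\epsilon_0)$. By Lemma 2, the total cost is at most
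$$\ell^m\Big(\frac{1+\eta}\rho\log_+\frac{\gamma^s}{\epsilon_0}+C\Big)+C\ell^{m-1}\log\frac1{\epsilon_0}.\tag{11}$$

*Case 2.* Let the cells be cubes of side $\sigma=1/\lfloor1/(M\delta L^{1/m})\rfloor$. Then $(M\delta/\sigma)^m\le1/L$, which gives privacy.

In the user's cell, take a grid with spacing $\gamma=\sigma/\ell$. Here $\ell$ is the least multiple of $s$ for which $\gamma\le c\epsilon^{1/s}$. Put $\epsilon_0=c\epsilon$. On each subcube of side $s\gamma$, Lemmas 1 and 3, with $\Lambda=\{|\nu|<s\}$, give error at most $\epsilon/2$ when $c$ is small.

Since $b>m(1-a/s)$, the number $\ell$ grows as a power of $1/\delta$. Hence (11) is $O(\ell^m)=O\big(L(\delta^s/\epsilon)^{m/s}\big)$.

*Case 3.* Let $\ell=\lceil L^{1/m}\rceil$, $\sigma=1/\lfloor1/(2M\delta\ell)\rfloor$ and $\gamma=\sigma/\ell$. Since $b<m$, we have $2M\delta\le\gamma\le3M\delta$ for small $\delta$.

Partition $\mathcal A$ into cubes of side $\sigma$. The cell of $\alpha$ is the intersection of its cube with $\alpha+\gamma\mathbb Z^m$. It consists of $\ell^m\ge L$ points that are $\gamma$-separated, which gives privacy.

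Solve all these problems with $\epsilon_0=\epsilon/2$. Since $\ell^m=(1+o(1))L$, the bound (11) gives the claim as $\eta\downarrow0$. This completes the proof of Theorem 1. ∎

## 8 Proof of Theorem 2

Put $k=\lfloor a\rfloor$. All constants in this section depend only on $a$ and $s$. The constant $c$ of the theorem is chosen last.

### 8.1 Lower Bound

Apply Proposition 1 with $\rho_1=3\rho$, $v^2=0$ and
$$v^1(t)=c_2\,\psi(\|t\|^2)(1,t)^{\otimes k}.$$
This map is admissible for a constant $c_2$ independent of $m$. The loss in Lemma 4 is exponential in the ambient dimension, so we first reduce that dimension.

Let $\eta=(a-k)/(4k)$ and $p=\lceil2b/\eta\rceil$. For small $c$ we have $p\le m$. If $G_0$ is a $p\times m$ standard Gaussian matrix and $u\ne0$, then
$$\mathbb P(\|G_0u\|\le\delta^\eta\|u\|)\le\delta^{\eta p}\le L^{-2},\qquad\mathbb P(\|G_0\|>2m)\le1/4.$$
A union bound gives a surjective contraction $G=G_0/(2m)$ under which the $L$ points of Proposition 1(b) remain $\delta^{1+\eta}/(16m)$-separated.

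The ellipsoid $\mathcal E'=(1\oplus G)^{\otimes k}\mathcal E$ still satisfies Proposition 1(a). The images of the $L$ points lie in
$$Z'=\{z\in\mathbb R^p:\ \|z\|\le2,\ c_2(1,z)^{\otimes k}\in\mathcal E'\}.$$
For small $c$, Lemma 4 applies with $\gamma=\delta^{1+2\eta}$, and $(8k+16)^p\le\sqrt L$. We obtain a projection $\Omega\subset[-2,2]^r$ with $|\Omega|\ge\sqrt L\,\gamma^r$. Since $|\Omega|\le4^r$ and $4/\gamma\le\delta^{-2}$, it follows that $r\ge b/4$.

Apply Lemma 5 with $\Lambda=\{\nu\in\mathbb N^r:|\nu|\le k\}$. By symmetry, all the $\sigma_j$ have the same total exponent. Their product is at least $\gamma^r$, so the determinant is at least $(c_0\gamma)^{k|\Lambda|}$. Proposition 1(a) gives
$$3\rho N^*\ge|\Lambda|\log\frac{c_2(c_0\gamma)^k}{e^{3\rho}\kappa^2\epsilon}\ge\frac{r^k}{k!}\cdot\frac{a-k}4\log\frac1\delta.$$
Here we used $\gamma^k/\epsilon=\delta^{-(a-k)/2}$ and $2\le\kappa\le\delta^{-c}$. Since $\rho=\Theta(\kappa^{-1/2})$ for $\kappa\ge2$, the lower bound follows. ∎

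### 8.2 Upper Bound

Fix $w\in(a/(k+1),1)$ and let $r=\lceil2b/(1-w)\rceil$, which is at most $m$ for small $c$. Use the cells of Section 7.1 with all $w_j=w$, and take $\Lambda=\{|\nu|\le k\}$.

Solve each node problem to accuracy $\epsilon^2$ by accelerated gradient descent. From the origin, this takes $O(\sqrt\kappa\log(\kappa/\epsilon))=O(\sqrt\kappa\log(1/\epsilon))$ queries [14]. There are $\binom{r+k}k=O(b^k)$ nodes.

By Lemmas 1 and 3, the interpolation error is at most
$$C\delta^{-Cc}\big(\delta^{w(k+1)}+\epsilon^2\big).$$
This is at most $\epsilon/2$ for small $c$, because $w(k+1)>a$. A set of diameter $M\delta$ occupies at most a fraction $\delta^{(1-w-c)r}\le1/L$ of a cell, provided $c\le(1-w)/2$. ∎

## 9 Conclusions and Future Work

For the strongly convex costs studied here, smoothness determines the price of privacy. When $\epsilon$ is polynomially smaller than $\delta^s$, the user must pay for each of $L$ decoys. When it is polynomially larger and there are enough weights, a few auxiliary problems conceal a continuum of solutions. The covering and Bayesian criteria, which behave very differently in one dimension, have the same complexity to the precision of our theorems.

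Several questions remain.

- Our lower bounds need large $d$. The transition from the one-dimensional results is not determined here.
- At the exceptional values of $b$ in Case 1, we obtain the order of $N^*$ but not its leading constant. The boundary $b=m(1-a/s)$ is not covered by Theorem 1.
- We do not treat a fixed resolution $\delta$, noisy gradients, or costs that are not strongly convex.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

The function $\bar g=g_\alpha/(1+\sum_i\alpha_i)$ is $1$-strongly convex and satisfies $\|\nabla\bar g(0)\|\le\kappa$. Hence $\|x^*\|\le\kappa$ and $\|\nabla f_i(x^*)\|\le2\kappa^2$. The implicit function theorem shows that $x^*$ is $C^s$.

Differentiate $\nabla g_\alpha(x^*(\alpha))=0$ a total of $j\le s$ times. This expresses $\nabla^2g_\alpha\,D^jx^*$ as a sum of $O_s(m)$ terms. Each term is a derivative of some $f_i$, of order at most $j+1$, applied to lower-order derivatives of $x^*$. Since $\nabla^2g_\alpha\succeq I$ and $m\le M$, the bound follows by induction on $j$. ∎

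### A.2 Proof of Lemma 2

Let $H=\nabla^2\bar g(x^*)$. By (F2), $\nabla\bar g(x^*+e)=He+O(\|e\|^2)$, uniformly over $\mathcal F$.

The rescaled Chebyshev polynomial $P_k(z)=\prod_{i=1}^k(1-z/\lambda_i)$ has its roots in $[1,\kappa]$, and $|P_k|\le2e^{-\rho k}$ on that interval. A round of $k$ gradient steps with step sizes $1/\lambda_i$ sends the error $e$ to $P_k(H)e+O_k(\|e\|^2)$. Within a fixed radius $R_0$ of $x^*$, a round therefore multiplies the error norm by at most $3e^{-\rho k}$.

Choose $k$ so that this factor is at most $e^{-\rho k/(1+\eta)}$. First take a constant number of gradient steps of size $1/\kappa$. These bring the error below $R_0$ and never increase it. Then repeat the rounds. ∎

### A.3 Proof of Lemma 3

Let $y$ denote the data and let $\Delta^\nu$ be the forward difference with step $1/s$. Newton's formula
$$\sum_{\nu\in\Lambda}\Delta^\nu y(0)\prod_j\binom{su_j}{\nu_j}$$
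defines an interpolant in $\mathcal P_\Lambda$, because $\Lambda$ is a lower set. Uniqueness follows by counting dimensions.

On $[0,1]^r$, each summand has norm at most $(2s)^{|\nu|}\max\|y\|$. Apply this bound to the difference between the data and the polynomial that approximates $F$. ∎

### A.4 Proof of Lemma 4

We use Milnor's bound [15, Theorem 3]. A subset of $\mathbb R^p$ defined by weak polynomial inequalities whose degrees sum to $\Delta$ has at most $\frac12(2+\Delta)(1+\Delta)^{p-1}$ connected components. Every affine section of $Z$ thus has at most $(2K+4)^p$ components.

Take a uniformly shifted cubic grid of mesh $\gamma$. At least $L'$ of its closed cubes meet $Z$. In each such cube, choose a face $F$ of least dimension that meets $Z$.

The relative boundary of $F$ misses $Z$. Its relative interior therefore contains an entire component of $Z\cap\operatorname{aff}F$. Different faces with the same affine hull give different components, and each face belongs to at most $2^p$ cubes.

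The affine hulls are obtained by fixing the coordinates in some set $I$ at grid values. For a given $I$, the expected number of them that meet $Z$ is $|\pi_IZ|\gamma^{-|I|}$. Consequently,
$$L'\le2^p(2K+4)^p\sum_I|\pi_IZ|\,\gamma^{-|I|}.$$
The sum has $2^p$ terms, and the largest gives the claim. ∎

### A.5 Proof of Lemma 5

We use the logarithmic Hardy–Littlewood–Sobolev inequality on the line [16]. If $V$ and $V'$ are independent with a common bounded, compactly supported density, then
$$\mathbb E\log|V-V'|\ge H(V)+\log c_0,\tag{12}$$
where $H$ is differential entropy and $c_0\in(0,1]$ is universal.

Let $X$ be uniform on $\Omega$, and put $\sigma_j=\exp H(X_j\mid X_1,\dots,X_{j-1})$. Then $\sigma_j\le h$, and the chain rule gives $\prod_j\sigma_j=|\Omega|$.

Sample a tree of real numbers as follows. The numbers $X(0),X(1),\dots$ are independent copies of $X_1$. Given the values along a path $(\nu_1,\dots,\nu_{j-1})$, the children $X(\nu_1,\dots,\nu_{j-1},l)$, $l\ge0$, are independent draws from the conditional law of $X_j$ given those values. Set
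$$z_\nu=\big(X(\nu_1),X(\nu_1,\nu_2),\dots,X(\nu_1,\dots,\nu_r)\big).$$
Almost surely, every $z_\nu$ lies in $\Omega$. For $\mu\in\Lambda$, define
$$P_\mu(z)=\prod_{j=1}^r\prod_{l<\mu_j}\big(z_j-X(\mu_1,\dots,\mu_{j-1},l)\big).$$

This polynomial is $z^\mu$ plus a combination of proper divisors of $z^\mu$. Since $\Lambda$ is a lower set, replacing the monomials by the $P_\mu$ leaves the determinant unchanged.

If $\nu$ precedes $\mu$ lexicographically, the first coordinate in which they differ supplies a vanishing factor of $P_\mu(z_\nu)$. The matrix $(P_\mu(z_\nu))$ is therefore triangular, with determinant $\prod_\nu P_\nu(z_\nu)$.

For each $j$, the number $P_\nu(z_\nu)$ has $\nu_j$ factors that are differences of conditionally independent copies of $X_j$. Applying (12) conditionally gives
$$\mathbb E\log\big|\det(z_\nu^{\,\mu})\big|\ge\sum_{\nu\in\Lambda}\sum_j\nu_j\log(c_0\sigma_j).$$
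Some realization attains at least this value. ∎

## Bibliography

[1] Z. Xu. *Private Sequential Search and Optimization.* Master's thesis, MIT, 2017.

[2] J. N. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. *COLT*, 2018. arXiv:1805.02136.

[3] K. Xu. Query complexity of Bayesian private learning. *NeurIPS*, 2018. arXiv:1911.06903.

[4] J. Xu, K. Xu and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. *AISTATS*, 2021. arXiv:1909.09836.

[5] J. Xu, K. Xu and D. Yang. Learner-private convex optimization. *ICML*, 2021. arXiv:2102.11976.

[6] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[7] A. Chkifa, A. Cohen and C. Schwab. High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Found. Comput. Math.* 14, 2014.

[8] E. Bergou, Y. Diouane and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

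[9] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[10] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

[11] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.

[12] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[13] R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[15] J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15, 1964.

[16] E. Carlen and M. Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geom. Funct. Anal.* 2, 1992.
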